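# Approximating Graph Density Problems with Weights and Constraints on the Nodes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a bipartite graph on $n$ nodes with edge capacities, node weights, and a hereditary family of allowed node sets on each side. We seek one allowed set on each side, maximizing the capacity between the sets divided by their weight. For arbitrary such families we give a polynomial time $O(\alpha n^{0.279})$-approximation, assuming that the largest allowed subset of a given set can be approximated within $\alpha$.

When the families are intersections of a fixed number of matroids, ratio $O(n^{0.279})$ also holds for maximizing the capacity itself. In particular, it holds for worst-case Max-Rep and Max 2-CSP with $n$ labels in total, improving the ratio $O(n^{1/3})$ of Charikar, Hajiaghayi and Karloff.

When the only constraints are a fixed number of budgets on node weights, we give a randomized $O(n^{1/4+\varepsilon})$-approximation in general graphs, for any fixed $\varepsilon>0$. This improves Taylor's ratio $O(n^{2/5+\varepsilon})$ for Quadratic Knapsack, and matches the best ratio known for its unit weight case, Densest $k$-Subgraph.

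## 1 Introduction

### 1.1 Density problems with node weights

Leibovich [6] studied the problem of finding a densest subgraph with a given property Π, and asked for a generic way to handle weights on the nodes. We give one for properties that restrict which nodes may be chosen together.

A set family is *hereditary* if it is closed under taking subsets. We write $c(X,Y)$ for the capacity, and $e(X,Y)$ for the number, of the edges between $X$ and $Y$.

**Weighted Densest Π-Subgraph:**
*Instance:* A bipartite graph $G=(V_1,V_2,E)$ on $n$ nodes, edge capacities $c\ge0$, node weights $w>0$, and hereditary families $\Pi_i$ on $V_i$, $i=1,2$.
*Objective:* Find non-empty $X_1\in\Pi_1$ and $X_2\in\Pi_2$ of maximum density $c(X_1,X_2)/w(X_1\cup X_2)$.

We assume that all singletons are allowed, as other nodes can be deleted. An *$\alpha$-oracle* for $\Pi_i$ receives $U\subseteq V_i$ and returns a member of $\Pi_i$ contained in $U$, whose size is at least $1/\alpha$ times the largest possible.

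In **Π-Maximization** the objective is $c(X_1,X_2)$. For this problem we need an exchange property. Following Mestre [9], a hereditary family Π is *$s$-extendible* if whenever $A\subseteq B\in\Pi$ and $A\cup\{v\}\in\Pi$, there is $Z\subseteq B\setminus A$ with $|Z|\le s$ and $(B\setminus Z)\cup\{v\}\in\Pi$. An intersection of $s$ matroids is $s$-extendible.

Our applications are to the following problems.

**Max 2-CSP:** Every variable has its own set of labels, and pairs of labels of distinct variables have non-negative profits. The goal is to choose one label per variable so as to maximize the total profit. Here $n$ is the total number of labels. The bipartite case with $0,1$ profits is Max-Rep.

**Max Quadratic Assignment:** Given non-negative numbers $c_{ijpq}$, find a permutation $\pi$ of $m$ elements that maximizes $\sum_{i\ne j}c_{ij\pi(i)\pi(j)}$.

**Quadratic Knapsack with $q$ budgets:** We are given a general graph with non-negative edge capacities, node profits, and node weights $a_1,\dots,a_q$. The goal is to find a node set $S$ with $a_i(S)\le1$ for all $i$, maximizing the capacity induced by $S$ plus the profit of $S$. Densest $k$-Subgraph is the case $q=1$, $a_1\equiv1/k$, with no node profits.

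### 1.2 This paper

Let $\beta=0.27806\ldots$ be the root of $(1+\beta)^3=27\beta^2$ in $(1/4,1/3)$. Throughout, $\varepsilon>0$ is an arbitrary fixed constant.

**Theorem 1.1** *Given $\alpha$-oracles for $\Pi_1$ and $\Pi_2$,* Weighted Densest Π-Subgraph *admits a deterministic polynomial time $O(\alpha n^{\beta+\varepsilon})$-approximation algorithm.*

**Theorem 1.2** *If $\Pi_1$ and $\Pi_2$ are $s$-extendible and given by membership oracles, then* Π-Maximization *admits a deterministic polynomial time $O(s^2n^{\beta+\varepsilon})$-approximation algorithm.*

**Corollary 1.3** Max-Rep *and* Max 2-CSP *admit ratio $O(n^{0.279})$, and* Max Quadratic Assignment *admits ratio $O(m^{0.557})$.*

**Theorem 1.4** *For any fixed $q$,* Quadratic Knapsack *with $q$ budgets admits a randomized polynomial time algorithm that achieves ratio $O(n^{1/4+\varepsilon})$ with high probability.*

The framework of [6] breaks an optimal solution into small pieces and averages over them. Small pieces need not be dense in our setting. We average instead over a *chain* of edge sets that descends from most of the optimum, up to a factor $n^{o(1)}$, to a single edge. The chain is defined by a local search that knows the optimum. However, every set that this search visits belongs to a polynomial size family that can be listed without knowing the optimum. The degree of this polynomial is a very large constant.

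### 1.3 Some previous work

Bhaskara et al. [1] gave an $O(n^{1/4+\varepsilon})$-approximation for Densest $k$-Subgraph. The exponent $1/4$ is conjectured to be optimal, and there are matching Sherali–Adams integrality gaps, see [3]. An exponent below $1/4$ in Theorem 1.2 or Theorem 1.4 would improve on [1].

For Max-Rep, Peleg [11] obtained ratio $O(n^{1/2})$, and Charikar, Hajiaghayi and Karloff [2] obtained $O(n^{1/3})$. To our knowledge, the latter is the best published ratio for unrestricted instances. Special cases admit better ratios. For satisfiable instances with projection constraints, Manurangsi and Moshkovitz [8] achieved $O(n^{1/4})$, and Chlamtáč et al. [4] achieved roughly $n^{0.233}$. The paper [4] also gives ratio $n^{1/4+\varepsilon}$ for semi-random 2-CSPs. Corollary 1.3 assumes neither satisfiability, nor projections, nor randomness. For Max Quadratic Assignment, ratio $O(\sqrt m)$ is known when $c_{ijpq}$ has the product form $a_{ij}b_{pq}$ [7].

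The best published ratio for Quadratic Knapsack that we know of is $O(n^{2/5+\varepsilon})$, due to Taylor [12]. He groups the nodes by weight and calls the algorithm of [1] as a subroutine. We use the same kind of grouping. Section 3 also borrows from [1] the sampling of edges, the removal of high degree nodes, and the "hair" and "backbone" steps. Its new part is an analysis that loses nothing when the budgets of the two sides differ.

## 2 Algorithms for arbitrary hereditary families

Logarithms are to base 2 unless a base is shown. We assume that $n$ exceeds a constant depending on $\varepsilon$. For bounded $n$, the best single edge gives a constant ratio.

### 2.1 Uniform instances

**Lemma 2.1** *Let $X_i\subseteq V_i$ with $c(X_1,X_2)>0$. There are a capacity $\gamma$ and weights $w_1,w_2$ that occur in the instance, and sets $X_i'\subseteq X_i$, so that:*

1. *Every node of $X_i'$ has weight at most $w_i$, and $w_i|X_i'|\le w(X_i)$.*
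2. *There are $\Omega\big(c(X_1,X_2)/(\gamma\log^3n)\big)$ edges of capacity at least $\gamma$ between $X_1'$ and $X_2'$.*

**Proof:** Sort $X_i$ by decreasing weight, and group together the nodes of ranks in $[2^a,2^{a+1})$. Every group satisfies the first condition, with $w_i$ the weight of its first node. Some pair of groups carries an $\Omega(1/\log^2n)$ fraction of $c(X_1,X_2)$. Let $c_1\ge c_2\ge\cdots$ be the capacities of the edges between these groups. Then $\sum_jc_j=O(\log n)\cdot\max_j jc_j$. Take $\gamma=c_j$ for the maximizing $j$. □

We try all triples $\gamma,w_1,w_2$. For each triple, we delete the edges of capacity below $\gamma$ and the nodes of $V_i$ of weight above $w_i$. We then lower the remaining capacities to $\gamma$ and raise the remaining weights to $w_i$. No density increases, and for some triple the optimum decreases by a factor of only $O(\log^3n)$.

Thus we may assume that capacities are 1 and that all nodes of $V_i$ have weight $w_i$. Fix an optimal solution, with edge set $E^*$ and weight $W$, so $\mathsf{opt}=|E^*|/W$.

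### 2.2 General framework

For $F\subseteq E$, let $V_i(F)$ be the set of endnodes of $F$ in $V_i$. The algorithm uses two operations on non-empty edge sets.

**Restricting.** Given $F,F'$ and $i\in\{1,2\}$, let $F|_iF'$ be the set of edges of $F$ with an endnode in $V_i(F')$.

**Splitting.** Given $F$, do the following.

1. Group the nodes of each $V_i(F)$ by the value of $\lfloor\log\deg_F(v)\rfloor$.
2. Partition every group into *blocks*, by repeatedly calling the oracle on the remaining nodes of the group and removing the set it returns.
3. The *type* of a node consists of its group and the value $\lfloor\log b\rfloor$, where $b$ is the size of its block. Partition $F$ into *parts* according to the types of the two endnodes.

There are at most $\lambda=(1+\log n)^4$ parts. Any two blocks on opposite sides form a feasible solution. Let $\mathsf{val}(F)$ be the largest density of such a solution.

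Fix a large integer $L$, and let
$$\eta=1/L^2,\qquad \Lambda=n^\eta,\qquad \tau=(2L^2+2)\big((4L^2+1)^L+1\big).$$
The algorithm is as follows.

1. Let $\mathcal F$ consist of $E$ and of all single edge sets.
2. Repeat $\tau$ times: add to $\mathcal F$ all non-empty sets obtained from its current members by one operation.
3. Return a solution of density $\max_{F\in\mathcal F}\mathsf{val}(F)$.

One round turns a family of size $M$ into a family of size at most $(\lambda+1)M+2M^2$. Since $\tau$ is a constant, the running time is polynomial.

The rest of the argument is analysis. A *state* is a pair $(F,P)$ with $\emptyset\ne P\subseteq F\cap E^*$. We write $(F',P')\subseteq(F,P)$ if $F'\subseteq F$ and $P'\subseteq P$.

**Definition 2.1** *Let $(F,P)$ be a state, $n_i=|V_i(F)|$, and $k_i=|V_i(P)|$. The state is* clean *if for $i=1,2$:*

1. *Every node of $V_i(F)$ has degree at most $2\Lambda|F|/n_i$ in $F$.*
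2. *Every node of $V_i(P)$ has degree at least $|P|/(k_i\log n)$ in $P$.*
3. *$F$ is a part of a set $\hat F$, called its* parent, *with*
$$\mathsf{val}(\hat F)\ \ge\ \frac1{16\alpha\Lambda^2}\cdot\frac{|F|}{n_1n_2}\cdot\frac{k_1k_2}{w_1k_1+w_2k_2}\ .$$

For $e\in E^*$ the state $(\{e\},\{e\})$ is clean, with $\{e\}$ as its own parent.

**Lemma 2.2** *Every state $(F^0,P^0)$ contains a clean state $(F,P)$ with $|P|\ge|P^0|/\Lambda$. Both $F$ and its parent are obtained from $F^0$ by at most $2L^2+1$ splittings.*

**Proof:** Starting from $F^0$, repeatedly split the current set and pass to a part with the most edges of $P^0$. Stop after the first passage from a set $\hat F$ to a part $F$ with $|F|\ge|\hat F|/\Lambda$. As $|F^0|\le n^2$, there are at most $2L^2+1$ splittings.

Among the non-empty subsets of $P^0\cap F$, choose $P$ that maximizes
$$|P|\big/\big(|V_1(P)|\cdot|V_2(P)|\big)^{1/\log n}.$$
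The denominator lies in $[1,4]$. Hence $|P|\ge|P^0|/(4\lambda^{2L^2+1})\ge|P^0|/\Lambda$. We verify the three conditions.

The set $V_i(F)$ lies in one group $U_i$ of $\hat F$, with degrees in some range $[D_i,2D_i)$. Thus
$$n_i\le|U_i|\le\Lambda|F|/D_i\qquad\text{and}\qquad |F|\le2D_in_i .$$
This gives condition 1, and also $|U_i|\le2\Lambda n_i$.

Condition 2 is immediate if $k_i=1$. Otherwise, delete from $P$ the $\delta$ edges at some node of $V_i(P)$. By the choice of $P$,
$$1-\frac{\delta}{|P|}\le\Big(1-\frac1{k_i}\Big)^{1/\log n}\le1-\frac1{k_i\log n},$$
as required.

For condition 3, consider the blocks of $U_i$ whose nodes have the type of $V_i(F)$. Their sizes lie in a range $[b_i,2b_i)$, so there are at most $2\Lambda n_i/b_i$ of them. When the first of these blocks was chosen, all of $V_i(P)$ was still available. Since $V_i(P)\in\Pi_i$, we get $k_i\le2\alpha b_i$. Averaging over the pairs of blocks gives
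$$\mathsf{val}(\hat F)\ge\frac{|F|\,b_1b_2}{4\Lambda^2n_1n_2}\cdot\frac1{2(w_1b_1+w_2b_2)}\ .$$
The right side increases in $b_1$ and in $b_2$. Substituting $b_i\ge k_i/(2\alpha)$ gives condition 3. □

### 2.3 A chain of clean states

Let $\theta_j=j/L$. For a chain of states $(F_0,P_0)\supseteq\cdots\supseteq(F_L,P_L)$, put $n_{ij}=|V_i(F_j)|$ and $k_{ij}=|V_i(P_j)|$. For $0\le j<L$ put
$$z_j=\log_n\frac{|F_j|}{|F_{j+1}|},\qquad x_{ij}=\log_n\frac{n_{ij}}{n_{i,j+1}}\ .$$
These numbers are non-negative, $\sum_jz_j\le2$, and $\sum_jx_{ij}\le1$.

The next lemma compares the shrinking of $P_j$ with that of $F_j$. On a logarithmic scale, the relative rate is at most about $\theta_j$ for edges, and at least about $\theta_j$ for nodes.

**Lemma 2.3** *There is a chain of clean states in which every $F_j$ and its parent belong to $\mathcal F$, $|P_0|\ge|E^*|/\Lambda$, $F_L=P_L$ is a single edge, and for all $i$ and $j<L$:*

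*(a)* $\log_n(|P_j|/|P_{j+1}|)\le\theta_{j+1}z_j+\eta$.

*(b)* $\log_n(k_{ij}/k_{i,j+1})\ge\theta_jx_{ij}-5\eta$.

*(c)* $z_j\ge x_{ij}-2\eta$.

**Proof:** Obtain $(F_0,P_0)$ by applying Lemma 2.2 to $(E,E^*)$. Let all the other states consist of one fixed edge of $P_0$. Define the *potential* of level $j$ by
$$\phi_j=\log_n|P_j|-\theta_j\log_n|F_j|\ \in[-2,2].$$
While (a) or (b) fails, we modify the chain as follows.

Suppose that (a) fails for $j$. Then $j+1<L$, since $|P_{L-1}|\le|F_{L-1}|$. Replace state $j+1$ by a copy of state $j$. This increases $\phi_{j+1}$ by more than $\eta$.

Suppose that (b) fails for $i$ and $j$. Then $j>0$, since $\theta_0=0$. Consider the state
$$(F',P')=(F_j|_iF_{j+1},\ P_j|_iP_{j+1})\subseteq(F_j,P_j).$$
Conditions 1 and 2 for state $j$, together with $\Lambda\ge\log n\ge2$, give
$$\log_n|F'|\le\log_n|F_j|-x_{ij}+2\eta,\tag{1}$$
$$\log_n|P'|\ge\log_n|P_j|-\log_n(k_{ij}/k_{i,j+1})-\eta.$$
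Apply Lemma 2.2 to $(F',P')$ and make the result the new state $j$. Reset all later states to one fixed edge of the new $P_j$. The increase in $\phi_j$ is at least
$$\theta_jx_{ij}-\log_n(k_{ij}/k_{i,j+1})-4\eta>\eta .$$

Both modifications keep a chain of clean states that ends in a single edge, and neither changes state 0. Both increase the integer vector $(\lfloor\phi_1/\eta\rfloor,\dots,\lfloor\phi_{L-1}/\eta\rfloor)$ lexicographically. Hence there are at most $(4L^2+1)^L$ modifications.

The initialization and each modification use at most $2L^2+2$ operations to produce the new set $F_j$. So all the sets $F_j$ and their parents are in $\mathcal F$.

At the end (a) and (b) hold. Inequality (1) holds in every chain of clean states, and it implies (c) because $F_{j+1}\subseteq F'$. □

### 2.4 The approximation ratio

Fix the chain of Lemma 2.3. Let $\mathsf{alg}$ be the density found by the algorithm, and let $R=\log_n\big(\mathsf{opt}/(\alpha\cdot\mathsf{alg})\big)$.

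**Claim 2.4** *For every $J\in\{0,\dots,L\}$,*
$$R\le\sum_j\theta_jz_j-\sum_{j\ge J}z_j+\sum_{j\ge J}(1-\theta_j)(x_{1j}+x_{2j})-\min_i\sum_{j<J}\theta_jx_{ij}+O(1/L).\tag{2}$$

**Proof:** We have $w_1k_{1J}+w_2k_{2J}\le W\cdot\max_i(k_{iJ}/k_{i0})$ and $\mathsf{opt}\le\Lambda|P_0|/W$. So condition 3 for state $J$ gives
$$R\le\log_n|P_0|-\log_n|F_J|+\sum_i\log_n\frac{n_{iJ}}{k_{iJ}}-\min_i\log_n\frac{k_{i0}}{k_{iJ}}+4\eta .$$
Since the last state is a single edge, every logarithm here is a telescoping sum along the chain. Apply (a) to the first term, and (b) to the terms that involve $k_{iJ}$. The errors add up to $O(L\eta)+\frac1L\sum_jz_j=O(1/L)$. □

We will average (2) over $J$, using the function
$$f(\theta)=\min\Big\{1,\frac\beta{1-\theta}\Big\},\qquad f(1)=1 .$$
It is non-decreasing, and $f(\theta)\ge\theta$ since $\beta\ge1/4$.

**Claim 2.5** *If $0\le a\le b\le1$ then $a\big(f(b)-f(a)\big)+b\big(1-f(b)\big)\le\beta$.*

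**Proof:** Replacing $a,b$ by $\min\{a,1-\beta\},\min\{b,1-\beta\}$ does not change the left side, so assume $b\le1-\beta$. With $u=1-a$ and $v=1-b$, the left side equals
$$1+2\beta-\Big(v+\frac{\beta u}v+\frac\beta u\Big).$$
The three terms in parentheses have product $\beta^2$. Their sum is therefore at least $3\beta^{2/3}=1+\beta$. □

**Lemma 2.6** $R\le\beta+O(1/L)$.

**Proof:** Let $f_j=f(\theta_j)$, and choose $J$ at random so that $\Pr[J\le j]=f_j$. Separate the shrinking that is common to the two sides from the rest, by setting
$$m_j=\min\{x_{1j},x_{2j}\},\qquad y_{ij}=x_{ij}-m_j,\qquad Y_i=\sum_{j<J}\theta_jy_{ij}.$$
The minimum in (2) equals $\sum_{j<J}\theta_jm_j+\min\{Y_1,Y_2\}$.

Take expectations in (2). The coefficient of $z_j$ is $\theta_j-f_j\le0$. So by (c), at a cost of $O(1/L)$, we may replace $z_j$ by $\max_ix_{ij}=m_j+y_{1j}+y_{2j}$. The coefficient of $m_j$ then becomes
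$$(\theta_j-f_j)+2f_j(1-\theta_j)-\theta_j(1-f_j)=f_j(1-\theta_j)\le\beta .$$
Apart from the term $\min\{Y_1,Y_2\}$, the coefficient of $y_{ij}$ is
$$(\theta_j-f_j)+f_j(1-\theta_j)=\theta_j(1-f_j),$$
which is also its coefficient in $\mathbb E[Y_i]$. With $\mu=\sum_jm_j$ we obtain
$$R\le\beta\mu+\mathbb E\big[Y_1+Y_2-\min\{Y_1,Y_2\}\big]+O(1/L)=\beta\mu+\mathbb E\big[\max\{Y_1,Y_2\}\big]+O(1/L).$$

The last expectation is a convex non-decreasing function of the $y_{ij}$. These satisfy $y_{ij}\ge0$ and $\sum_jy_{ij}\le1-\mu$ for each $i$. Over this domain, the maximum is attained when each side puts all of its mass $1-\mu$ on one index. If these indices are $j\le j'$, the value is
$$(1-\mu)\big(\theta_j(f_{j'}-f_j)+\theta_{j'}(1-f_{j'})\big)\le(1-\mu)\beta,$$
by Claim 2.5. The lemma follows. □

Choose $L$ so that the $O(1/L)$ term is at most $\varepsilon/2$. The loss in Lemma 2.1 is $O(n^{\varepsilon/2})$, and Theorem 1.1 follows.

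### 2.5 From density to maximization

Let Π be $s$-extendible and let $X,Y\in\Pi$. Inserting the elements of $Y$ into $X$ one by one shows that
$$\text{there is }\tilde X\subseteq X\setminus Y\ \text{ with }\ \tilde X\cup Y\in\Pi\ \text{ and }\ |X\setminus\tilde X|\le s|Y|.\tag{3}$$
In particular, returning an inclusion maximal allowed subset is an $s$-oracle. Also, the *residual* family $\{Z: Z\cap Y=\emptyset,\ Z\cup Y\in\Pi\}$ is again $s$-extendible.

**Proof of Theorem 1.2:** By Lemma 2.1 we may assume unit capacities. Let an optimal solution have $M$ edges. Group its nodes on each side by their degree in the solution, rounded down to a power of 2. Some two groups $X_1,X_2$, with degrees in $[D_i,2D_i)$, span $M'=\Omega(M/\log^2n)$ edges. Note that $D_i|X_i|\le M$.

Guess $D_1,D_2$, and give each node of $V_i$ weight $2sD_i$. Then $w(X_1\cup X_2)\le4sM$.

Start with $Y_1=Y_2=\emptyset$. Repeatedly apply Theorem 1.1 to the residual families, on the nodes that can still be added, and add the sets found to $Y_1,Y_2$. Stop when the residual graph has no edges.

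By (3), at any time we can make $X_1,X_2$ feasible for the residual instance by deleting nodes that cover at most $\sum_i2sD_i|Y_i|=w(Y_1\cup Y_2)$ of their edges. Thus, as long as $w(Y_1\cup Y_2)\le M'/2$, the residual optimum is at least $M'/(8sM)$. The solution added then has density
$$\Omega\big(1/(s^2n^{\beta+\varepsilon}\log^2n)\big).$$
The added solutions are node disjoint. So when $w(Y_1\cup Y_2)$ first exceeds $M'/2$, we have
$$e(Y_1,Y_2)=\Omega\big(M/(s^2n^{\beta+\varepsilon}\log^4n)\big).$$
Later steps only add edges. Rescaling $\varepsilon$ absorbs the logarithms. □

**Proof of Corollary 1.3:** Number the variables of a Max 2-CSP instance in binary. Every two variables differ in some bit. So splitting by one of the bits leaves an $\Omega(1/\log n)$ fraction of the optimum between the two sides. Allowing at most one label per variable defines a matroid on each side. Apply Theorem 1.2 and complete the assignment arbitrarily.

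For Max Quadratic Assignment, the nodes are the $m^2$ pairs $(i,p)$. Choose a bit position for $i$, a bit position for $p$, and $b\in\{0,1\}$. Let $V_1$ consist of the pairs in which these two bits are $(0,b)$, and $V_2$ of those in which they are $(1,1-b)$. One of the $O(\log^2m)$ choices keeps an $\Omega(1/\log^2m)$ fraction of the optimum. Let $\Pi_i$ be the family of matchings contained in $V_i$, which is 2-extendible. The union of a member of $\Pi_1$ and a member of $\Pi_2$ is a matching, and thus extends to a permutation. It remains to note that $\beta<0.279$ and $2\beta<0.557$. □

## 3 The Quadratic Knapsack problem

### 3.1 Reduction to two cardinality budgets

The main case is the following problem.

**Densest $(k,\ell)$-Subgraph:**
*Instance:* A bipartite graph on $n$ nodes, and positive integers $k\le|V_1|$ and $\ell\le|V_2|$.
*Objective:* Find $X\subseteq V_1$ and $Y\subseteq V_2$ with $|X|\le k$ and $|Y|\le\ell$, maximizing $e(X,Y)$.

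**Lemma 3.1** Densest $(k,\ell)$-Subgraph *admits a randomized algorithm with running time $n^{O(1/\varepsilon)}$ that achieves ratio $O(n^{1/4+\varepsilon})$ with high probability.*

We first deduce Theorem 1.4. Let $w=a_1+\cdots+a_q$. Every feasible set has weight at most $q$, and every set of weight at most 1 is feasible.

An optimal set $S$ has fewer than $2q$ nodes of weight above $1/2$. Guess the set $Z$ of these nodes. Once $Z$ is fixed, the node profits and the capacity of the edges that touch $Z$ form an affine function of the remaining choice. Maximizing a non-negative linear function under a fixed number of knapsack constraints admits a PTAS [5]. So it suffices to approximate the capacity induced by $S\setminus Z$, and return the better of the two solutions.

Let $V_1,V_2$ be two copies of the set of nodes of weight at most $1/2$, with the natural edges between them. Apply Lemma 2.1 to the two copies of $S\setminus Z$; its proof also allows zero weights. Guess $\gamma,w_1,w_2$, and $k=|X_1'|$, $\ell=|X_2'|$, so that $w_1k\le q$ and $w_2\ell\le q$. Run the algorithm of Lemma 3.1 on the edges of capacity at least $\gamma$ and the nodes of $V_i$ of weight at most $w_i$.

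The union of the two sets returned has weight at most $2q$. It induces an $\Omega(1/(n^{1/4+\varepsilon}\log^3n))$ fraction of the capacity induced by $S\setminus Z$. Partition it greedily into $O(q)$ sets of weight at most $1/2$. The union of any two of them is feasible, and the best such union keeps an $\Omega(1/q^2)$ fraction of the capacity. This proves Theorem 1.4.

### 3.2 Finding a good pair

By symmetry assume $k\le\ell$. Let
$$t=\ell/k,\qquad\rho=6\log n,\qquad d_0=n^{1/4+\varepsilon},\qquad \mathsf{size}(X,Y)=\max\{t|X|,|Y|\}.$$
A pair $(X,Y)$ is feasible exactly when its size is at most $\ell$. Call it *good* if it is feasible and $e(X,Y)\ge\rho\cdot\mathsf{size}(X,Y)>0$.

**Claim 3.2** *Given a non-empty set $S$ on one side, in polynomial time we either find a good pair, or conclude that*
$$e(X,Y)<\rho\cdot\max\{t|X|,|Y|\}\tag{4}$$
*whenever one of $X,Y$ is $S$ and the other obeys its budget.*

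**Proof:** For each cardinality of the other set, its best choice consists of the nodes with the most neighbors in $S$. So we can find a pair that violates (4), if one exists. If $S$ obeys its budget, this pair is good. Otherwise, cut $S$ down to its budget by keeping the nodes with the most neighbors in the other set. This keeps at least a fraction $\ell/\mathsf{size}(X,Y)$ of the edges, and gives a pair of size $\ell$ with at least $\rho\ell$ edges. □

We refer to this procedure as *testing* $S$.

**Lemma 3.3** *If some feasible pair spans at least $\ell d_0/4$ edges, then a good pair can be found in time $n^{O(1/\varepsilon)}$.*

**Proof:** We describe a collection of sets to be tested, and suppose for contradiction that no test finds a good pair.

Let $D=\rho n/k$. Let $S$ be the set of nodes in $V_1$ of degree above $D$, and test it if it is non-empty. The best $\ell$ nodes of $V_2$ receive at least $|S|D\ell/n=\rho t|S|$ edges from $S$, so (4) forces $t|S|<\ell$. By (4) again, fewer than $\rho\ell$ edges of any feasible pair touch $S$.

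Similarly, test the set $T$ of nodes in $V_2$ of degree above $D$. The best $k$ nodes of $V_1$ receive at least $\rho|T|$ edges from $T$. So $|T|<\ell$, and fewer than $\rho\ell$ edges of any feasible pair touch $T$.

Delete both sets. The maximum degree is now at most $D$, and the given pair still spans at least $\ell d_0/8$ edges. Let $d=d_0/16$. Repeatedly remove from this pair any node of $V_1$ with fewer than $td$ neighbors in it, and any node of $V_2$ with fewer than $d$. Fewer than $2d\ell$ edges are lost. We are left with a non-empty feasible pair $(A,B)$, in which the degrees are at least $td$ on $A$ and at least $d$ on $B$.

Let $\kappa=\log_nk$. Then $k^{1-\kappa}=(n/k)^\kappa\le n^{1/4}$, and hence
$$g:=d/k^{1-\kappa}\ge n^\varepsilon/16 .$$
Define the *potential* of non-empty sets $S\subseteq V_1$ and $T\subseteq V_2$ by
$$\varphi(S)=\frac{|S\cap A|}{|S|^\kappa},\qquad\varphi(T)=\frac{|T\cap B|}{t\,|T|^\kappa}.$$
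No potential exceeds $k$, and a single node of $A$ has potential 1.

The *children* of a set are its intersections with the neighborhoods $N(v)$ of single nodes and, for each power of two $x\ge1$, the set of nodes with at least $x$ neighbors in it. We claim that a tested set of potential at least 1 has a child whose potential is larger by a factor of at least $g/\rho^2$. Let $p$ be the number of nodes of the set that lie in $A\cup B$.

*Case 1: the set is $S\subseteq V_1$ and $|S|>k$.* By (4), $\sum_{v\in B}|S\cap N(v)|<\rho t|S|$. By concavity,
$$\sum_{v\in B}|S\cap N(v)|^\kappa\le\ell^{1-\kappa}(\rho t|S|)^\kappa\le\rho\, t\,k^{1-\kappa}|S|^\kappa .$$
Also $\sum_{v\in B}|S\cap N(v)\cap A|\ge ptd$. So some $S\cap N(v)$ has potential at least $\varphi(S)g/\rho$.

*Case 2: the set is $T\subseteq V_2$ and $|T|>\ell$.* In the same way,
$$\sum_{v\in A}|T\cap N(v)|^\kappa\le k^{1-\kappa}(\rho|T|)^\kappa,\qquad\sum_{v\in A}|T\cap N(v)\cap B|\ge pd .$$
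So some $T\cap N(v)$ has potential at least $\varphi(T)g/\rho$.

*Case 3: the set is $S\subseteq V_1$ and $|S|\le k$.* Let $T=N(S)$. Since $p\ge|S|^\kappa$,
$$e(S,T\cap B)\ge ptd\ge g\,t|S|\ge\rho t|S| .$$
Hence (4) implies $|T\cap B|>ptd/\rho$. As $|T|\le D|S|$, we get
$$\varphi(T)\ge\varphi(S)\,\frac d{\rho D^\kappa}\ge\varphi(S)\,\frac g{\rho^2}.$$

*Case 4: the set is $T\subseteq V_2$ and $|T|\le\ell$.* Let $S_x$ be the set of nodes with at least $x$ neighbors in $T$. Summing over the powers of two, $\sum_xx|S_x\cap A|\ge e(A,T)\ge pd$. Fix $x$ for which $X=S_x\cap A$ satisfies $x|X|\ge pd/\rho$. Since $p\ge t|T|^\kappa$ and $|T|\le tk$,
$$e(X,T)\ge x|X|\ge pd/\rho\ge|T|\,t^\kappa g/\rho\ge\rho|T| .$$
Hence (4) implies $x|X|<\rho t|X|$, namely $x<\rho t$. As $|S_x|\le D|T|/x$, we get
$$\varphi(S_x)\ge\varphi(T)\,\frac{td}{\rho\,x^{1-\kappa}D^\kappa}\ge\varphi(T)\,\frac{t^\kappa g}{\rho^2}\ge\varphi(T)\,\frac g{\rho^2}.$$

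This proves the claim. Now test all singletons and all their descendants up to depth $\lceil2/\varepsilon\rceil+1$. There are $n^{O(1/\varepsilon)}$ such sets. Since $g/\rho^2\ge n^{\varepsilon/2}$, one of them has potential above $n$, a contradiction. □

### 3.3 Proof of Lemma 3.1

Guess the optimal value $M$. If $M\le\ell d_0$, take the $k$ nodes of $V_1$ of largest degree and $\ell$ of their neighbors, or all their neighbors if there are fewer. This gives at least $\min\{M,\ell\}\ge M/d_0$ edges.

Otherwise, keep each edge independently with probability $\pi=\ell d_0/M$. With high probability the following two events hold.

1. The optimal pair keeps at least $\ell d_0/2$ edges.
2. Every feasible pair that keeps at least $r=\rho\ell/2$ edges has at least $r/(6\pi)\ge M/d_0$ edges in $G$.

The first follows from the Chernoff bound. For the second, a binomial variable of mean at most $r/6$ reaches $r$ with probability at most $2^{-r}=n^{-3\ell}$, see [10, Theorem 4.4], and there are at most $n^{2\ell}$ feasible pairs.

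In the sampled graph, repeatedly find a good pair and delete its edges, until at least $r$ edges have been deleted. Lemma 3.3 applies every time, since $\ell d_0/2-r\ge\ell d_0/4$.

The pairs found before the last one span fewer than $r$ deleted edges, so their sizes add up to less than $\ell/2$. If the last pair has size at least $\ell/2$, return it. Otherwise, return the union of all the pairs. In both cases the result is feasible and spans at least $r$ sampled edges. By the second event, it spans at least $M/d_0$ edges of $G$. □

## 4 Conclusions

For node weighted density in bipartite graphs, the ability to find large allowed sets on each side suffices for a ratio below $n^{1/3}$. This yields an improved worst-case ratio for Max-Rep and Max 2-CSP. For a fixed number of budgets, node weights do not increase the best known exponent $1/4$.

We did not reach the exponent $1/4$ for general families, or for Max-Rep. The excess in Lemma 2.6 comes from steps in which the two sides shrink at different rates: if $x_{1j}=x_{2j}$ for all $j$, the same proof with $f(\theta)=\theta$ gives $1/4$. It is open whether this excess can be avoided. Our framework also does not cover properties that constrain the chosen edges, such as being a path or a tree.

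## References

[1] A. Bhaskara, M. Charikar, E. Chlamtáč, U. Feige, and A. Vijayaraghavan. Detecting high log-densities: an $O(n^{1/4})$ approximation for densest $k$-subgraph. In *STOC*, pages 201–210, 2010.

[2] M. Charikar, M. Hajiaghayi, and H. Karloff. Improved approximation algorithms for label cover problems. *Algorithmica*, 61(1):190–206, 2011.

[3] E. Chlamtáč and P. Manurangsi. Sherali–Adams integrality gaps matching the log-density threshold. arXiv:1804.07842, 2018.

[4] E. Chlamtáč, P. Manurangsi, D. Moshkovitz, and A. Vijayaraghavan. Approximation algorithms for label cover and the log-density threshold. In *SODA*, 2017.

[5] A. M. Frieze and M. R. B. Clarke. Approximation algorithms for the $m$-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15(1):100–109, 1984.

[6] E. Leibovich. *Approximating Graph Density Problems.* M.Sc. thesis, supervised by Z. Nutov, The Open University of Israel, 2009.

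[7] K. Makarychev, R. Manokaran, and M. Sviridenko. Maximum quadratic assignment problem: reduction from maximum label cover and LP-based approximation algorithm. *ACM Transactions on Algorithms*, 10(4), 2014.

[8] P. Manurangsi and D. Moshkovitz. Improved approximation algorithms for projection games. *Algorithmica*, 77(2):555–594, 2017.

[9] J. Mestre. Greedy in approximation algorithms. In *ESA*, pages 528–539, 2006.

[10] M. Mitzenmacher and E. Upfal. *Probability and Computing.* Cambridge University Press, 2005.

[11] D. Peleg. Approximation algorithms for the Label-Cover$_{\mathrm{MAX}}$ and Red-Blue Set Cover problems. *Journal of Discrete Algorithms*, 5(1):55–64, 2007.

[12] R. Taylor. Approximation of the quadratic knapsack problem. *Operations Research Letters*, 44(4):495–497, 2016.
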